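\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[T1]{fontenc}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\inte}{\operatorname{int}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Stable invertibility and the limits of automatic tuning in on-line data driven control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

This note determines when an on-line data driven regulator can do without tuning parameters. The question comes from \cite{TFNM15}, where noise bounds and Lipschitz constants are estimated on-line, but the safety margins on these estimates are left to the designer. We study it for deterministic controllers and for Lipschitz plants with as many inputs as regulated outputs, a measured state confined to a compact set, and worst-case bounded disturbances. The goal is an asymptotic error that vanishes with the disturbance bound.

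The main result, Theorem \ref{T:main}, concerns plants that satisfy a reachability condition, which holds for instance if the plant forgets its initial state. One controller can meet the goal on such a plant, and on every uniformly close plant where it can be met with a known model, \emph{if and only if the plant has a stable one-step inverse} (Definition \ref{D:inv}). A single controller without parameters serves all stably invertible plants (Theorem \ref{T:upper}). On any other plant with the reachability property, arbitrarily small disturbances drive every controller that serves them all to an asymptotic error as large as that of the worst input sequence (Theorem \ref{T:burst}). For stable linear plants, the condition is relative degree one and minimum phase.

Invertibility is a common hypothesis in this area. It underlies direct design \cite{NFM13,TFNM17}, the inverse learning method of \cite{Jang}, which uses known Lipschitz constants, and the self-tuning regulator of \cite{Li}, which uses a known compact parameter set. It is built into the models of \cite{Calliess} and of \cite{XG,Liu}; for the latter, nearest neighbor laws need no constants. Guarantees that dispense with it rest on other information, such as linearity \cite{Martensson} or a known compact model class \cite{Ho}. To our knowledge, its necessity has not been established before. The closest negative results concern bursting in classes of parameter estimators \cite{Anderson,Tsakalis}, and the loss of asymptotic regulation by finite dimensional regulators under unstructured perturbations \cite{Bin}.

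\section{Problem formulation}

The system to be controlled is
\begin{equation}\label{Eq:sys}
x_{t+1}=g(x_t,u_t)+e_t,\qquad t=0,1,\dots,
\end{equation}
with input $u_t\in U\doteq[-1,1]^m$ and measured state $x_t=(y_t,z_t)\in X\doteq[-1,1]^m\times Z$, where $Z\doteq[-1,1]^q$ and $m,q\geq1$. The output $y_t$ is the deviation from the set point and $z_t$ is the internal state. We split $g=(a,b)$ accordingly and write $\omega_t\doteq(x_t,u_t)$. The symbol $\|\cdot\|$ denotes the $\infty$-norm of a vector and the uniform norm of a function, and $\cB(x,\rho)$ is a closed ball.

\begin{assumption}\label{A:lip}
The function $g$ is Lipschitz continuous on $X\times U$, with some constant $\gamma$, and $\|g\|<1$.
\end{assumption}
\begin{assumption}\label{A:noise}
There is $\epsilon\in(0,1-\|g\|]$ such that $\|e_t\|\leq\epsilon$ for all $t$.
\end{assumption}

A function that satisfies Assumption \ref{A:lip} is called a \emph{plant}. Distances, neighborhoods and limits of plants refer to the uniform norm. The two assumptions keep the state in $X$, so the issue is accuracy. Without some such confinement, no controller could even keep all Lipschitz systems bounded \cite{XG}.

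A \emph{controller} $C$ is an arbitrary sequence of maps $u_t=C_t(x_0,\dots,x_t)\in U$. This covers any initial training experiment and any rule for estimating $\gamma$ and $\epsilon$. Its asymptotic error is
\[
E(C,g,\epsilon)\doteq\sup\ \limsup_{t\to\infty}\|y_t\|,
\]
where the supremum is over all $x_0\in X$ and all disturbances bounded by $\epsilon$. It is nondecreasing in $\epsilon$.

\begin{definition}
The controller $C$ \emph{regulates} $g$ if $E(C,g,\epsilon)\to0$ as $\epsilon\to0$. A plant is \emph{regulable} if some controller, which may depend on the plant, regulates it.
\end{definition}

Regulability plays the role of the finite gain stabilizability assumed in \cite{TFNM15}. It allows no bias term, but the gain need not be linear. A controller that tunes itself should work on all regulable plants. We ask for much less.

\begin{definition}\label{D:tunable}
A plant $g$ is \emph{tunable} if there is one controller that regulates $g$ and every regulable plant in some neighborhood of $g$.
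\end{definition}

The neighborhood may be arbitrarily small and the controller may be designed for it. A finite input sequence will be called a \emph{word}. An open set is \emph{reachable} if every state of $X$ is steered into it by some word when $e_t\equiv0$.

\begin{definition}\label{D:rec}
A plant is \emph{recoverable} if every open set that contains a limit point of an undisturbed state trajectory is reachable.
\end{definition}

This holds if any two undisturbed trajectories with the same inputs converge to each other. It also holds if all undisturbed trajectories eventually stay in a set in which every state can be steered to every other.

\begin{problem}\label{P:prob}
Determine which recoverable plants are tunable, and find a controller without tuning parameters that regulates all of them.
\end{problem}

\section{On-line control design method}

We first introduce the class of plants that answers Problem \ref{P:prob}, and then construct a controller for it.

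\subsection{Stable inverse}

\begin{definition}\label{D:inv}
A nonempty compact set $K\subseteq X$ is an \emph{inversion domain} of $g$ with margin $\mu>0$ if, for every $x\in K$ and every continuous $\alpha:U\to\bR^m$ with $\|\alpha-a(x,\cdot)\|\leq\mu$, there is $u\in U$ such that
\begin{equation}\label{Eq:inv}
\alpha(u)=0\qquad\text{and}\qquad\cB\big((0,b(x,u)),\mu\big)\subseteq K.
\end{equation}
The plant is \emph{stably invertible} if it has an inversion domain with reachable interior.
\end{definition}

In words, the output can be brought to zero in one step, the equation stays solvable under small continuous model errors, and the resulting internal motion is trapped in $K$. The inverse need not be unique or continuous. The next two lemmas collect the robustness properties that we will use.

\begin{lemma}\label{L:words}
Let $O$ be a reachable open set and let $U_0$ be dense in $U$. There are $\nu>0$ and finitely many words with entries in $U_0$ such that each subset of $X$ of diameter at most $\nu$ is steered into $O$ by one of these words, under all disturbances bounded by $\nu$.
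\end{lemma}
\begin{proof}
By continuity, each $x\in X$ has a radius $r_x>0$ and a word with entries in $U_0$ that steers $\cB(x,2r_x)\cap X$ into $O$ under all disturbances bounded by $r_x$. Cover $X$ by finitely many balls $\cB(x,r_x)$ and let $\nu$ be the least of their radii.
\end{proof}

In particular, a reachable open set stays reachable for all plants within distance $\nu$ of $g$.

\begin{lemma}\label{L:robust}
The following statements hold.
\begin{itemize}
\item[(i)] A recoverable plant with an inversion domain is stably invertible.
\item[(ii)] The set of stably invertible plants is open.
\item[(iii)] Let $g$ be stably invertible and let finitely many pairs $\omega_s=(x_s,u_s)$ with $y_s\neq0$ be given. For small $\rho>0$, every plant that equals $g$ outside the balls $\cB(\omega_s,\rho)$ is stably invertible.
\end{itemize}
\end{lemma}
\begin{proof}
Let $K$ be an inversion domain with margin $\mu$, with reachable interior in (ii) and (iii).

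(i) Repeated use of \eqref{Eq:inv} with $\alpha=a(x,\cdot)$ gives an undisturbed trajectory with $\cB(x_t,\mu)\subseteq K$ for $t\geq1$. Its limit points lie in $\inte K$.

(ii) The set $K$ is an inversion domain with margin $\mu/2$ for every plant within distance $\mu/2$ of $g$. Reachability follows from Lemma \ref{L:words}.

(iii) Take $\eta\in(0,\mu]$ with $2\eta<\|y_s\|$ for all $s$. Then $K_\eta\doteq K\cap\{\|y\|\leq\eta\}$ is an inversion domain with margin $\eta$, and its interior is reached from $K$ in one step. Apply Lemma \ref{L:words} to $\inte K_\eta$, with entries different from all $u_s$. Let $\rho$ be smaller than $\eta$ and than the distance between these entries and the $u_s$. The modification then affects neither $K_\eta\times U$ nor the action of the words.
\end{proof}

\subsection{Predictor and candidate inverses}

For $t\geq1$, let $d_t(\omega)\doteq\min_{s<t}\|\omega-\omega_s\|$ be the distance from the data. We predict the output by the kernel average
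\[
\hat a_t(\omega)\doteq\frac{\sum_{s<t}\kappa_{ts}(\omega)\,y_{s+1}}{\sum_{s<t}\kappa_{ts}(\omega)},\qquad
\kappa_{ts}(\omega)\doteq\max\Big\{0,\ d_t(\omega)+\frac1t-\|\omega-\omega_s\|\Big\}.
\]
This function is continuous and uses only data within distance $d_t(\omega)+1/t$ of $\omega$. Hence
\begin{equation}\label{Eq:pred}
\|\hat a_t(\omega)-a(\omega)\|\leq\epsilon+\gamma\big(d_t(\omega)+1/t\big).
\end{equation}
For each $c>0$, the points $\omega_t$ with $d_t(\omega_t)\geq c$ are $c$-separated in a compact set, so there are finitely many. As in nearest neighbor prediction \cite{KP,XG}, every trajectory therefore satisfies
\begin{equation}\label{Eq:dist}
d_t(\omega_t)\to0.
\end{equation}

Since the inversion domain is unknown, we search for it by enumeration, in the spirit of \cite{Martensson}. For $\ell=2^{-k}$, $k\in\bN$, partition $X$ into dyadic \emph{cells} of side $\ell$, with boundary points assigned by a fixed rule. A \emph{candidate} consists of such an $\ell$ and, for each cell, a word with rational entries and a nonempty union $V\subseteq U$ of closed dyadic cubes of side $\ell$. There are countably many candidates. We fix a list in which each of them occurs infinitely often.

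\subsection{Summary of the design algorithm}

The controller $C^*$ is given by Algorithm \ref{Alg}, with ties broken by a fixed rule. It depends only on $m$ and $q$.

\begin{algorithm}[ht]
\begin{itemize}
\item[1)] Apply $u_0=0$ and select the first candidate of the list.
\item[2)] Apply the word that the candidate assigns to the cell of the current state.
\item[3)] Let $V$ be the set that the candidate assigns to the cell of $x_t$. If $\hat a_t(x_t,u)=0$ has a solution $u\in V$, apply it and repeat 3) at the next time step.
\item[4)] Otherwise apply an input that maximizes $d_t(x_t,u)$ over $u\in V$, select the next candidate and go to 2).
\end{itemize}
\caption{On-line inversion without tuning parameters}\label{Alg}
\end{algorithm}

\begin{theorem}\label{T:upper}
For every stably invertible plant $g$ there is $\epsilon_0>0$ such that $E(C^*,g,\epsilon)\leq2\epsilon$ for all $\epsilon\leq\epsilon_0$.
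\end{theorem}
\begin{proof}
Let $K$ and $\mu$ be as in Definition \ref{D:inv}, and apply Lemma \ref{L:words} to $\inte K$ with rational entries. We define a \emph{good} candidate as follows. Take $\ell\leq\nu$ with $\gamma\ell\leq\mu/2$, and assign to each cell a word that steers it into $\inte K$. In each cell that meets $K$, pick a point $\bar x\in K$ and let $V$ be the union of the dyadic cubes that meet
\[
\bar V\doteq\big\{u\in U:\ \cB\big((0,b(\bar x,u)),\mu\big)\subseteq K\big\}.
\]
In the other cells take $V=U$. For every $x$ in a cell that meets $K$, we have:
\begin{itemize}
\item[(P1)] $\cB((0,b(x,u)),\mu/2)\subseteq K$ for all $u\in V$;
\item[(P2)] every continuous $\alpha:V\to\bR^m$ within $\mu/2$ of $a(x,\cdot)$ on $V$ has a zero.
\end{itemize}
Property (P1) follows from $\gamma\ell\leq\mu/2$. For (P2), the function $\alpha-a(\bar x,\cdot)$ is bounded by $\mu$ on $V$ and extends to $U$ with the same bound by Tietze's theorem. Then \eqref{Eq:inv} gives a zero in $\bar V\subseteq V$.

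Let $\epsilon\leq\epsilon_0\doteq\min\{\nu,\mu/8,1-\|g\|\}$ and fix a closed loop trajectory. By \eqref{Eq:dist} there is $t_0$ such that $\gamma(d_t(\omega_t)+1/t)\leq\mu/4$ for $t\geq t_0$. Suppose that the good candidate is selected after $t_0$. Its word brings the state into $K$.

Consider step 3) with $x_t\in K$. If there were no solution, $u_t$ would maximize $d_t(x_t,\cdot)$ on $V$. By \eqref{Eq:pred}, $\hat a_t(x_t,\cdot)$ would then be within $\epsilon+\mu/4\leq\mu/2$ of $a(x_t,\cdot)$ on all of $V$, contrary to (P2). So a solution is applied. By \eqref{Eq:pred}, whenever a solution is applied,
\begin{equation}\label{Eq:err}
\|y_{t+1}\|\leq2\epsilon+\gamma\big(d_t(\omega_t)+1/t\big).
\end{equation}
The right side is at most $\mu/2$, and $\|z_{t+1}-b(\omega_t)\|\leq\epsilon$, so $x_{t+1}\in K$ by (P1). Thus the good candidate is never left.

The good candidate occurs infinitely often in the list, so the candidate changes only finitely many times. Whichever candidate is the last one, \eqref{Eq:err} holds for all large $t$, and \eqref{Eq:dist} gives the claim.
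\end{proof}

\section{Limits of automatic tuning}

We now show that the class in Theorem \ref{T:upper} answers Problem \ref{P:prob}. To locate the difficulty, we first observe that no structural condition is needed once the designer supplies a single number.

\subsection{Regulation with one tuning parameter}

The following lemma is a standard switching argument and is not used in later proofs. It relies on one fact about two-player games on finite graphs \cite{Zielonka}. If a player can ensure, from every vertex, that a given set of vertices is visited only finitely often, then one memoryless strategy ensures this from every vertex.

\begin{lemma}\label{L:knob}
For each $\eta>0$ there is a controller $C_\eta$ such that every regulable plant $g$ satisfies $E(C_\eta,g,\epsilon)\leq\eta$ for all sufficiently small $\epsilon$.
\end{lemma}
\begin{proof}
List the state feedbacks that take a constant rational value on each cell of some dyadic partition. The controller $C_\eta$ tries them in turn. It abandons a feedback once $\|y_t\|>\eta$ has occurred, during its use, more times than it has cells. It suffices to find one feedback that is never abandoned.

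Take $C$ and $\epsilon$ with $E(C,g,3\epsilon)<\eta/2$, and a dyadic $\ell$ with $(1+\gamma)\ell\leq\min\{\epsilon,\eta/2\}$. Consider the following game on the cell centers. At $\bar x$, the player picks $\bar u\in U\cap\ell\bZ^m$, and the opponent moves to any center within $2\epsilon$ of $g(\bar x,\bar u)$. Call a center bad if its output has norm above $\eta/2$. If the player rounds the inputs of $C$, each play is a closed loop trajectory of $C$ and $g$ with disturbances bounded by $3\epsilon$, so it has finitely many bad visits. Hence some memoryless strategy achieves the same. Under it no bad center is visited twice, since otherwise the opponent could repeat the loop. Use this strategy as a feedback for \eqref{Eq:sys}. With disturbances bounded by $\epsilon$, the centers of the visited cells form a play, so the feedback is never abandoned.
\end{proof}

The question is therefore whether the tolerance $\eta$ can be chosen automatically.

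\subsection{Plants that cannot be regulated}

For a plant $g$, put $\Phi_g(x,u)\doteq\max\{\|y\|,\|a(x,u)\|\}$. The following object certifies that small outputs cannot be sustained.

\begin{definition}\label{D:rank}
A \emph{rank function} for $g$ at level $\eta>0$ is a map $N:Z\to\bN\cup\{\infty\}$ that is finite on a dense set, whose sublevel sets $\{N\leq k\}$, $k\in\bN$, are open in $Z$, and such that
\[
\Phi_g(x,u)\leq\eta\ \text{ and }\ N(z)<\infty\quad\Longrightarrow\quad N(b(x,u))<N(z).
\]
\end{definition}

The first two requirements imply the following property.
\begin{itemize}
\item[(R)] Every neighborhood of a point $(y,z)\in\inte X$ contains a nonempty open set of states $(y',z')$ with $N(z')<\infty$ and $N(z')\leq N(z)$.
\end{itemize}
A plant with a rank function is not regulable. Indeed, given any $C$ and any small $\epsilon\leq\eta/2$, use (R) to choose each $e_t$ so that $N(z_{t+1})$ is finite and at most $N(b(\omega_t))$. If $\|y_t\|<\eta/2$ for all large $t$, then $\Phi_g(\omega_t)\leq\eta$ for all large $t$, and the natural numbers $N(z_t)$ decrease forever. Hence $E(C,g,\epsilon)\geq\eta/2$.

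The next lemma is the central step. Its proof starts with a controlled version of Conley's alternative between trapping regions and escaping chains \cite{Conley}. The escaping strategy is then built into the plant. Continuity leaves thin transition layers in which a controller might hold the state. We exclude this by removing the effect of small input corrections and by a volume count of the kind used in data rate theorems \cite{Nair}.

\begin{lemma}\label{L:rank}
A plant $g$ with no inversion domain is a limit of plants $g'$ that have a rank function and for which $\Phi_{g'}(x,\cdot)$ has finitely many zeros for each $x\in X$.
\end{lemma}
\begin{proof}
Let $\mu>0$ satisfy $4\mu<1-\|g\|$. We construct $g'$ with $\|g'-g\|\leq4\mu$. Choose $h$ with $1/h\in\bN$ and $(1+\gamma)h<\mu$, and call the points of $Z\cap h\bZ^q$ \emph{nodes}.

\emph{Step 1: ordering the nodes.} We claim that the nodes can be listed as $\zeta_1,\dots,\zeta_p$, together with continuous maps $\alpha_i:U\to\bR^m$, so that $\|\alpha_i-a(0,\zeta_i,\cdot)\|\leq\mu$ and
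\begin{equation}\label{Eq:order}
\alpha_i(u)=0\quad\Longrightarrow\quad\|b(0,\zeta_i,u)-\zeta_j\|<\mu\ \text{ for some }j<i.
\end{equation}
Starting from the empty list, append nodes as long as possible. Suppose that a nonempty set $G$ of nodes remains, and put $K\doteq X\cap\bigcup_{\zeta\in G}\cB((0,\zeta),h)$.

Let $x\in K$ be within $h$ of $(0,\zeta)$, $\zeta\in G$, and let $\alpha$ be continuous with $\|\alpha-a(x,\cdot)\|\leq h/2$. Then $\|\alpha-a(0,\zeta,\cdot)\|\leq\mu$. Since $\zeta$ cannot be appended, $\alpha$ has a zero $u$ such that all nodes at distance less than $\mu$ from $b(0,\zeta,u)$ belong to $G$. Any $(y',z')\in\cB((0,b(x,u)),h/2)$ lies in $X$, and a node nearest to $z'$ is within $h+\gamma h<\mu$ of $b(0,\zeta,u)$. This node is in $G$, so $(y',z')\in K$. Thus $K$ is an inversion domain with margin $h/2$, a contradiction.

\emph{Step 2: an output map with finitely many zeros.} The inputs that violate the conclusion of \eqref{Eq:order} form a compact set on which $\alpha_i\neq0$. So \eqref{Eq:order} survives small uniform changes of $\alpha_i$. By the Weierstrass theorem, after relaxing the bound to $\|\alpha_i-a(0,\zeta_i,\cdot)\|\leq2\mu$, we may assume that
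\begin{equation}\label{Eq:poly}
\alpha_i(u)=c_0\,(u_1^D,\dots,u_m^D)+\text{(a polynomial map of total degree less than }D),
\end{equation}
with the same $D$ and the same small $c_0>0$ for all $i$. Here $u_1,\dots,u_m$ are the components of $u$.

Let $P(s,u)$, $s\in Z$, be the piecewise multilinear interpolation in $s$ with $P(\zeta_i,\cdot)=\alpha_i$. It is Lipschitz, and $\|P(s,u)-a(0,s,u)\|\leq3\mu$. Each $P(s,\cdot)$ is a convex combination of the $\alpha_i$, so it has the form \eqref{Eq:poly}. On its zero set, every polynomial therefore equals a combination of monomials with all exponents below $D$. Hence $P(s,\cdot)$ has at most $D^m$ zeros. This is where the equal numbers of inputs and outputs are needed.

\emph{Step 3: removing the effect of small input corrections.} Put $\cZ_\eta\doteq\{(s,u)\in Z\times U:\|P(s,u)\|\leq\eta\}$. We construct $\eta\in(0,h]$, a Lipschitz map $R:\cZ_\eta\to\bR^q$ and Lipschitz maps $R_1,\dots,R_M:Z\to\bR^q$, $M\geq1$, such that on $\cZ_\eta$
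\begin{align}
&\|R(s,u)-b(0,s,u)\|\leq\mu,\label{Eq:R1}\\
&R(s,u)\in\{R_1(s),\dots,R_M(s)\},\label{Eq:R2}\\
&R(\zeta_i,u)\in\{\zeta_j:\ j<i\}.\label{Eq:R3}
\end{align}
If $\cZ_0$ is empty, so is $\cZ_\eta$ for small $\eta$, and we take $M=1$, $R_1=0$.

Otherwise attach a vector $\beta$ to each $(s_0,u_0)\in\cZ_0$. If $s_0=\zeta_i$, let $\beta$ be a node $\zeta_j$ given by \eqref{Eq:order}. If $s_0$ is not a node, let $\beta=b(0,s_0,u_0)$. Choose a relatively open ball $V\subseteq U$ around $u_0$, and then a relatively open ball $I\subseteq Z$ around $s_0$, so small that:
\begin{itemize}
\item the radius of $V$ is less than half of any distance between distinct zeros of $P(s_0,\cdot)$;
\item $I$ contains no node other than possibly $s_0$;
\item $P\neq0$ on $\bar I\times\partial V$, where the boundary is relative to $U$;
\item $\|b(0,s,u)-\beta\|<\mu$ on $I\times V$.
\end{itemize}
Finitely many of these boxes $I_l\times V_l$, with distinct centers and vectors $\beta_l$, cover $\cZ_0$. For small $\eta$ they cover $\cZ_\eta$, and $\cZ_\eta$ misses all the sets $\bar I_l\times\partial V_l$.

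Let $\varphi_l\geq0$ be a Lipschitz function on $Z$ that is positive exactly on $I_l$, and put $\psi_l(s,u)\doteq\varphi_l(s)\mathbf 1_{V_l}(u)$. Near each point of $\cZ_\eta$, either the indicator is constant or $\varphi_l$ vanishes. So $\psi_l$ is locally Lipschitz on the compact set $\cZ_\eta$, hence Lipschitz. Moreover $\sum_l\psi_l\geq c_1>0$ there. Define
\[
R\doteq\frac{\sum_l\psi_l\beta_l}{\sum_l\psi_l}.
\]
Then \eqref{Eq:R1} holds by convexity. Property \eqref{Eq:R2} holds with the maps
\[
s\mapsto\frac{\sum_{l\in L}\varphi_l(s)\beta_l}{\max\{c_1,\sum_{l\in L}\varphi_l(s)\}},
\]
where $L$ ranges over all sets of indices. At a point $(\zeta_i,u)$, only boxes with $s_0=\zeta_i$ can be active. Their sets $V_l$ are disjoint, so exactly one is active. This gives \eqref{Eq:R3}.

\emph{Step 4: making the transition layers repelling.} Put $\theta\doteq1/(6q\,8^qM)$. Let $T$ be the closed set of those $z\in Z$ that have a coordinate within $\theta h/2$ of $h(\bZ+\frac12)$. Each component of $Z\setminus T$ contains one node. Let $S:Z\to Z$ act on each coordinate by rounding it to $h\bZ$ outside these layers and interpolating linearly across them. Then $S$ is Lipschitz, $\|S(z)-z\|\leq h$, and $S$ maps each component of $Z\setminus T$ to its node.

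Let $w$ apply to each coordinate a periodic zigzag function that moves between $-h/4$ and $h/4$ with slopes $\pm\Lambda$. It is affine on the cubes of a grid of side $\ell\doteq h/(2\Lambda)$, which we call \emph{tiles}. Choose $\Lambda$ so large that $\ell\leq\theta h$ and that all maps $R_j\circ S$ are $\Lambda/2$-Lipschitz. Define
\[
F_j\doteq R_j\circ S+w,\qquad T_0\doteq T,\qquad T_{k+1}\doteq T\cap\bigcup_{j=1}^MF_j^{-1}(T_k).
\]
The sets $T_k$ are closed and decreasing. We show that $T_\infty\doteq\bigcap_kT_k$ has Lebesgue measure zero.

Let $\Theta_k$ be the supremum of $\operatorname{vol}(T_k\cap Q)/h^q$ over all axis-parallel cubes $Q$ of side $h$. For $z,z'\in Z$ in the same tile,
\[
\tfrac12\Lambda\|z-z'\|\leq\|F_j(z)-F_j(z')\|\leq\tfrac32\Lambda\|z-z'\|.
\]
So the image of a tile lies in a cube of side $h$, and the inverse map is $2/\Lambda$-Lipschitz. The part of the tile that $F_j$ maps into $T_k$ therefore has volume at most $(2/\Lambda)^qh^q\Theta_k=4^q\Theta_k\ell^q$.

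A cube $Q$ meets at most two layers in each coordinate direction. The tiles that meet $T\cap Q$ lie in a cube of side $2h$ and in these layers widened to $3\theta h$. Their total volume is thus at most $2q\cdot3\theta h\cdot(2h)^{q-1}=3q\,2^q\theta h^q$. Summing over these tiles and over $j$ gives
\[
\Theta_{k+1}\leq3q\,8^qM\theta\,\Theta_k=\Theta_k/2 .
\]
Hence $T_\infty$ is a null set, and its complement is dense in $Z$.

\emph{Step 5: the plant and its rank function.} Define
\begin{align*}
a'(x,u)&\doteq P(S(z),u)&&\text{if }\|y\|\leq\eta,\\
b'(x,u)&\doteq R(S(z),u)+w(z)&&\text{if }\|y\|\leq\eta\text{ and }(S(z),u)\in\cZ_\eta.
\end{align*}
On these sets $\|x-(0,S(z))\|\leq h$, so $a'-a$ and $b'-b$ are Lipschitz and bounded by $4\mu$. A real Lipschitz function on a subset of a metric space has a Lipschitz extension to the whole space \cite{McShane}. Extend each component of the two differences to $X\times U$ and truncate it at $\pm4\mu$. This gives a plant $g'=(a',b')$ with $\|g'-g\|\leq4\mu$. By Step 2, $\Phi_{g'}(x,\cdot)$ has finitely many zeros. Put
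\[
N(z)\doteq\begin{cases}
i&\text{if }z\notin T\text{ and }S(z)=\zeta_i,\\
p+k&\text{if }z\in T_{k-1}\setminus T_k,\ k\geq1,\\
\infty&\text{if }z\in T_\infty.
\end{cases}
\]
Its sublevel sets are unions of components of $Z\setminus T$ or sets $Z\setminus T_k$, so they are open. It is finite on a dense set by Step 4.

Let $\Phi_{g'}(x,u)\leq\eta$, so that both formulas above apply. If $N(z)=i\leq p$, then by \eqref{Eq:R3} the point $b'(x,u)$ is within $h/4$ of a node $\zeta_j$ with $j<i$, and its rank is $j$. If $N(z)=p+k$ with $1\leq k<\infty$, then by \eqref{Eq:R2} we have $b'(x,u)=F_j(z)$ for some $j$. Since $z\in T\setminus T_k$, this point is outside $T_{k-1}$, and its rank is at most $p+k-1$. So $N$ is a rank function for $g'$.
\end{proof}

\subsection{Forced exploration}

Lemma \ref{L:rank} does not settle Problem \ref{P:prob}, because Definition \ref{D:tunable} excuses the controller on plants that are not regulable. However, a small disturbance can imitate such a plant. The controller must then keep testing every modification that would make the plant invertible. This is a dynamic counterpart of the fact that global optimization without a Lipschitz bound requires dense sampling \cite{SB}.

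\begin{lemma}\label{L:explore}
Let the plant $g$ be a limit of plants that have rank functions. Let $\tilde g$ be stably invertible, let $\Delta>\|\tilde g-g\|$, and put $\Gamma\doteq\{\omega:\tilde g(\omega)\neq g(\omega)\}$. Suppose that $C$ regulates every stably invertible plant at distance less than $\Delta$ from $g$. Then for every $\epsilon>0$ there is a closed loop trajectory of $C$ and $g$, with disturbances bounded by $\epsilon$, such that $\omega_t\in\Gamma$ infinitely often.
\end{lemma}
\begin{proof}
We may assume that $\epsilon<1-\|g\|$ and $\epsilon<\Delta-\|\tilde g-g\|$. By Lemma \ref{L:robust}(ii), there is a plant $g'$ with a rank function $N$ at some level $\eta$ such that $\|g'-g\|<\epsilon$ and $\hat g\doteq\tilde g+g'-g$ is a stably invertible plant. Outside $\Gamma$ we have $\hat g=g'$.

Call a finite sequence $x_0,\dots,x_\tau$, with inputs generated by $C$, \emph{admissible} if its states are distinct, their outputs are nonzero, all ranks $N(z_t)$ are finite, and $\|x_{t+1}-g(\omega_t)\|<\epsilon$ for $t<\tau$. Admissible sequences with $\tau=0$ exist. It suffices to show that each admissible sequence has an admissible extension $x_0,\dots,x_{t+1}$ with $t\geq\tau$ and $\omega_t\in\Gamma$.

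We first build a stably invertible plant that explains the given sequence without any disturbance:
\[
g''(\omega)\doteq\hat g(\omega)+\sum_{s<\tau}\max\Big\{0,\,1-\frac{\|\omega-\omega_s\|}{\rho}\Big\}\big(x_{s+1}-\hat g(\omega)\big).
\]
Take $\rho$ so small that Lemma \ref{L:robust}(iii) applies to $\hat g$, that the balls $\cB(\omega_s,\rho)$ are disjoint, that $\|x_{s+1}-g(\omega)\|<\epsilon$ on the $s$-th ball, and that the balls avoid $\{\|y\|\leq\eta'\}$ for some $\eta'\in(0,\eta]$. Then $g''=(a'',b'')$ is a stably invertible plant, $\|g''-g\|<\Delta$, and $g''(\omega_s)=x_{s+1}$ for $s<\tau$. On the compact complement of $\Gamma$ we have $\|g''(\omega)-g(\omega)\|\leq\epsilon_1$ for some $\epsilon_1<\epsilon$. Furthermore,
\begin{equation}\label{Eq:agree}
g''(\omega)=g'(\omega)\qquad\text{if }\omega\notin\Gamma\text{ and }\|y\|\leq\eta'.
\end{equation}

Since $C$ regulates $g''$, there is a positive $\delta<\min\{\epsilon-\epsilon_1,\eta'/2,1-\|g''\|\}$ with $E(C,g'',\delta)<\eta'/2$. For $t\geq\tau$, as long as $\omega_t\notin\Gamma$, choose $x_{t+1}$ within $\delta$ of $g''(\omega_t)$ so that $N(z_{t+1})$ is finite and at most $N(b''(\omega_t))$. By (R) we can also make $x_{t+1}$ different from all earlier states, with $y_{t+1}\neq0$. The sequence stays admissible.

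If this went on forever, it would produce a closed loop trajectory of $C$ and $g''$ with disturbances bounded by $\delta$. For all large $t$ we would have $\|y_t\|<\eta'/2$, hence $\|a''(\omega_t)\|\leq\eta'$. By \eqref{Eq:agree} and Definition \ref{D:rank}, it would follow that $N(z_{t+1})<N(z_t)$ for all large $t$, which is impossible. So $\omega_t\in\Gamma$ for some $t\geq\tau$. At that time, (R) provides a state $x_{t+1}$ near $g(\omega_t)$ that keeps the sequence admissible.
\end{proof}

To apply Lemma \ref{L:explore}, we modify a plant in narrow ranges of the input. Let $I_1,\dots,I_J$ be closed balls intersected with $X$, let $2I_j$ be the corresponding sets with doubled radii, and put $K\doteq\bigcup_jI_j$. Let $\xi_1,\dots,\xi_J\in\inte K$ be states with zero output, and let $v_1,\dots,v_J\in\inte U$ be distinct. For $r>0$, let $\chi_j:X\times U\to[0,1]$ be Lipschitz, equal to one on $I_j\times\cB(v_j,r)$ and to zero outside $2I_j\times\cB(v_j,2r)$. Define
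\begin{equation}\label{Eq:graft}
g^{[k]}(x,u)\doteq g(x,u)+\sum_{j=1}^J\chi_j(x,u)\big(\xi_j+k\,(u-v_j,0)-g(x,u)\big),\quad k=0,1.
\end{equation}

\begin{lemma}\label{L:graft}
Suppose that $\inte K$ is reachable for $g$. For all small $r$, the functions $g^{[0]}$ and $g^{[1]}$ are plants for which $\inte K$ is reachable, $g^{[0]}$ is regulable, and $g^{[1]}$ is stably invertible.
\end{lemma}
\begin{proof}
Apply Lemma \ref{L:words} to $\inte K$, with entries different from all $v_j$. For small $r$, the balls $\cB(v_j,2r)$ are disjoint, lie in $U$ and contain none of these entries, and $\cB(\xi_j,3r)\subseteq K$. Then both functions are plants, and the words act on them as on $g$.

For $g^{[0]}$, apply a suitable word, and from then on an input $v_j$ with $x_t\in I_j$. The next state is $\xi_j+e_t$. For small $\epsilon$ the state stays in $K$ and $\|y_{t+1}\|\leq\epsilon$.

For $g^{[1]}$, let $x\in I_j$ and let $\alpha$ be continuous and within $r$ of the output part of $g^{[1]}(x,\cdot)$. That part equals $u-v_j$ on $\cB(v_j,r)$, so $u\mapsto u-\alpha(u)$ maps this ball into itself. By Brouwer's theorem $\alpha$ has a zero in the ball, and the internal part of $g^{[1]}$ there is that of $\xi_j$. Hence $K$ is an inversion domain with margin $r$.
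\end{proof}

\subsection{Characterization of the tunable plants}

Let $\overline E(g)$ be the supremum of $\limsup_t\|y_t\|$ over all undisturbed trajectories of $g$, with arbitrary inputs. This is the error that the worst input sequence can cause. The first theorem shows what it costs to serve all stably invertible plants.

\begin{theorem}\label{T:burst}
Let $C$ be any controller that regulates all stably invertible plants, and let $g$ be recoverable but not stably invertible. Then
\[
E(C,g,\epsilon)\geq\overline E(g)\qquad\text{for every }\epsilon\in(0,1-\|g\|].
\]
\end{theorem}
\begin{proof}
By Lemmas \ref{L:robust}(i) and \ref{L:rank}, $g$ is a limit of plants with rank functions. By monotonicity we may assume that $\epsilon<1-\|g\|$. Let $x^\circ=(y^\circ,z^\circ)$ be a limit point of an undisturbed trajectory. Pick $\xi=(0,\hat z)$ with $\|g\|+\epsilon<\|\hat z\|<1$. Let $\rho>0$ be so small that $\cB(x^\circ,2\rho)$ and $\cB(\xi,2\rho)$ lie in $X$ and the latter ball misses $\cB(0,\|g\|+\epsilon)$.

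Use \eqref{Eq:graft} with $I_1=\cB(x^\circ,\rho)$, $I_2=\cB(\xi,\rho)$ and $\xi_1=\xi_2=\xi$. Since $g$ is recoverable, Lemma \ref{L:graft} shows that $\tilde g=g^{[1]}$ is stably invertible. By Lemma \ref{L:explore}, some closed loop trajectory of $g$ with disturbances bounded by $\epsilon$ visits $2I_1\cup2I_2$ infinitely often. It cannot be in $2I_2$ for $t\geq1$. Hence $E(C,g,\epsilon)\geq\|y^\circ\|-2\rho$. Let $\rho\to0$ and take the supremum over $x^\circ$.
\end{proof}

We can now solve Problem \ref{P:prob}. The obstruction persists even if the plant is known in advance to any positive uniform accuracy.

\begin{theorem}\label{T:main}
Consider the system \eqref{Eq:sys} under Assumptions \ref{A:lip} and \ref{A:noise}. For a recoverable plant $g$, the following statements are equivalent:
\begin{itemize}
\item[(a)] $g$ is tunable;
\item[(b)] every plant in some neighborhood of $g$ is regulable;
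\item[(c)] $g$ is stably invertible.
\end{itemize}
If they hold, Algorithm \ref{Alg} regulates every plant in a neighborhood of $g$.
\end{theorem}
\begin{proof}
By Lemma \ref{L:robust}(ii) and Theorem \ref{T:upper}, (c) implies the last assertion, and hence (a) and (b). Suppose that (c) fails. Then $g$ has no inversion domain by Lemma \ref{L:robust}(i), so (b) fails by Lemma \ref{L:rank}.

It remains to refute (a). Assume that $C$ regulates $g$ and every regulable plant at distance less than $4\sigma$ from $g$, for some $\sigma>0$. We construct a regulable plant $g_1$ in this neighborhood on which $C$ fails.

Let $\Omega$ be the set of limit points of an undisturbed closed loop state trajectory of $C$ and $g$. It is a nonempty compact subset of $\inte X$, its points have zero output, and for each $x\in\Omega$ there is $u$ with $g(x,u)\in\Omega$. Let $K_0\subseteq X$ be the closed $\rho$-neighborhood of $\Omega$, where $\rho>0$ is small and $\gamma\rho<\sigma$. For each $x\in K_0$ there is then $\xi\in\Omega$ such that $\|g(x,u)-\xi\|<\sigma$ on a nonempty open set of inputs.

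By recoverability, $\inte K_0$ is reachable for $g$. Take $g'$ from Lemma \ref{L:rank}, with rank function $N$ at level $\eta$, so close to $g$ that $\|g'-g\|<\sigma$ and $\inte K_0$ is reachable for $g'$. Each $\Phi_{g'}(x,\cdot)$ has finitely many zeros, so the open sets of inputs above contain points where $\Phi_{g'}>0$. By continuity and compactness, there are balls $I_1,\dots,I_J$ covering $K_0$, nonempty open sets $W_j\subseteq\inte U$, points $\xi_j\in\Omega$ and a constant $c>0$ such that
\begin{equation}\label{Eq:boxes}
\Phi_{g'}(\omega)\geq c\quad\text{and}\quad\|g(\omega)-\xi_j\|<\sigma\qquad\text{for }\omega\in2I_j\times W_j.
\end{equation}

Choose $2J$ distinct inputs $v_j,v_j'\in W_j$. Let $g_1\doteq(g')^{[0]}$ be given by \eqref{Eq:graft} with the inputs $v_j$, and let $\tilde g\doteq g_1^{[1]}$ be given by \eqref{Eq:graft} with the inputs $v_j'$. Take the two radii $r,r'<\sigma/2$ so small that Lemma \ref{L:graft} applies and that the balls $\cB(v_j,2r)$ and $\cB(v_j',2r')$ lie in $W_j$ and are all disjoint. Then $g_1$ is regulable and $\tilde g$ is stably invertible. By \eqref{Eq:boxes} and convexity,
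\[
\|g_1-g\|<\sigma,\qquad\|\tilde g-g\|<2\sigma,\qquad\|\tilde g-g_1\|<3\sigma.
\]

Next, $g_1$ is a limit of plants with rank functions. For $\lambda\in(0,1)$, put $g^\lambda\doteq(1-\lambda)g_1+\lambda g'$. Since the $\xi_j$ have zero output, the output part of $g^\lambda$ is $a'$ multiplied by a scalar function with values in $[\lambda,1]$. So $\Phi_{g^\lambda}\geq\lambda c$ on the boxes in \eqref{Eq:boxes}, and $g^\lambda=g'$ outside them. Hence $N$ is a rank function for $g^\lambda$ at any level below $\min\{\eta,\lambda c\}$, and $g^\lambda\to g_1$ as $\lambda\to0$.

Stably invertible plants are regulable by Theorem \ref{T:upper}, so $C$ regulates all of them at distance less than $3\sigma$ from $g_1$. Apply Lemma \ref{L:explore} to $g_1$ and $\tilde g$ with $\Delta=3\sigma$. For every small $\epsilon$, it gives a closed loop trajectory of $C$ and $g_1$ that visits $\Gamma=\{\tilde g\neq g_1\}$ infinitely often. On $\Gamma$ we have $g_1=g'$ and $\Phi_{g'}\geq c$. At each visit, therefore, $\|y_t\|\geq c$ or $\|y_{t+1}\|\geq c-\epsilon$. Thus $E(C,g_1,\epsilon)\geq c-\epsilon$ for all small $\epsilon$. So $C$ does not regulate $g_1$, a contradiction.
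\end{proof}

For stable linear systems the condition takes a classical form. Let $A$ be Schur stable, and let $X_0\subseteq X$ be a compact convex neighborhood of the origin with $AX_0+BU\subseteq\inte X_0$. After scaling the state, a Lyapunov ellipsoid will do. Let $\pi$ be the Euclidean projection onto $X_0$, which is inactive after the first step when $\epsilon$ is small. Partition $A$ and $B$ according to $x=(y,z)$.

\begin{corollary}\label{C:linear}
The plant $g(x,u)=A\pi(x)+Bu$ is tunable if and only if $B_1$ is invertible and $F\doteq A_{22}-B_2B_1^{-1}A_{12}$ is Schur stable, that is, if and only if it has relative degree one and is minimum phase.
\end{corollary}
\begin{proof}
The plant forgets its initial state, so it is recoverable. We only have to decide whether it has an inversion domain.

Let $K$ be one, with a margin $\mu$ so small that $\cB(g(\omega),\mu)\subseteq X_0$ for all $\omega$. If $B_1$ were singular, $a(x,U)$ would lie in a hyperplane, and a small constant shift would remove all zeros. So $B_1$ is invertible. Using \eqref{Eq:inv} with $\alpha=a(x,\cdot)$, we see that $H\doteq\{z:(0,z)\in K\cap X_0\}$ is nonempty and that $FH+\cB(0,\mu)\subseteq H$. Thus $z_{t+1}=Fz_t+v_t$ stays bounded for $z_0\in H$ and all $\|v_t\|\leq\mu$, which forces $F$ to be Schur stable.

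Conversely, choose a norm $|\cdot|$ in which $F$ is a strict contraction, and put $K\doteq\{\|y\|\leq c\rho,\ |z|\leq\rho\}$. Let $\rho$ and $\mu$ be small, let $x\in K$, and let $\alpha$ be continuous with $\|\alpha-a(x,\cdot)\|\leq\mu$. The map $u\mapsto u-B_1^{-1}\alpha(u)$ sends the ball of radius $\|B_1^{-1}\|\mu$ around $-B_1^{-1}(A_{11}y+A_{12}z)$ into itself. At a fixed point, $\alpha(u)=0$ and $b(x,u)=Fz+O(c\rho+\mu)$. Taking $c$, then $\rho$, then $\mu$ small gives \eqref{Eq:inv}.
\end{proof}

As an example, consider the plant $g(y,z,u)=\big((u+kz)/6,\ u/2\big)$, whose zero is at $-k/2$. For $k=1$, Algorithm \ref{Alg} has asymptotic error at most $2\epsilon$ for small $\epsilon$. For $k=4$, the constant input $u=0$ has asymptotic error $5\epsilon/3$. Yet by Theorem \ref{T:burst}, every controller that regulates all stably invertible plants has asymptotic error at least $1/2$ on this plant, however small $\epsilon$ is. In particular, no rule for updating noise bounds and Lipschitz constants yields a controller that regulates all regulable plants.

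The negative results use disturbances that act on all states, and plants with no common Lipschitz bound and no known structure. They do not exclude automatic tuning within a class where such information is available, and they do not bound from below the frequency of the large errors. Algorithm \ref{Alg} is an existence construction, with no bound on its transient. Randomized controllers, plants with more inputs than outputs, and the characterization for plants that are not recoverable are not covered.

\end{document}
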